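# A short proof of the convex stability conditions for linear impulsive systems with periodic impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat showed that, for a linear impulsive system with constant matrices and periodic impulses, asymptotic stability is equivalent to a spectral condition, to a discrete-time Lyapunov inequality and to two clock-dependent linear matrix inequality (LMI) conditions. A short, self-contained proof of the whole equivalence is given. One change of variables settles both directions between the discrete-time and clock-dependent conditions. The Lyapunov matrix is a sum of $n$ explicit terms, where $n$ is the state dimension, and is verified using only the Cayley–Hamilton theorem and the convexity of the square. The same change of variables proves the corresponding minimum dwell-time theorem and, with one additional lemma, the ranged dwell-time theorem. Finally, an example shows that the equivalence fails for time-varying polytopic uncertainties.

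## 1 Introduction

A linear impulsive system follows a linear differential equation, and its state is multiplied by a jump matrix at isolated instants. The times between consecutive jumps are called *dwell-times*. When they are all equal, stability is decided by the transition matrix over one period. That matrix involves an exponential, which is inconvenient for robust analysis and for design.

Following the dwell-time conditions of Geromel and Colaneri [1] and the looped-functionals of Briat and Seuret [2], Briat [3] removed the exponential by letting the Lyapunov matrix depend on the time since the last jump. The central result, on which the rest of that paper is built, is [3, Theorem 2.1]. It states that the resulting convex conditions are necessary and sufficient for stability under periodic impulses. The proof in [3] imports the equivalence of the first three statements from earlier work. It then solves an algebraic Lyapunov equation and a forced differential Lyapunov equation, and adjusts the two forcing terms to each other.

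The shortest earlier proof that we know is the noise-free case of [4, Theorem 5]. It quotes the spectral criterion for discrete-time stability and sums an infinite series to obtain a Lyapunov matrix. It then treats the clock-dependent conditions by an integration in one direction and an explicit solution in the other. A similar explicit solution appears in [5]. Switched systems are considered in [6], and infinite-dimensional versions, based on a Datko-type lemma, in [7].

The proof in Section 2.1 is simpler in two respects. First, in coordinates that move with the flow, the clock-dependent conditions ask for a nonincreasing matrix function, and the discrete-time condition is the case of a constant one. Both implications are then immediate. Second, the Lyapunov matrix is written down from the eigenvalues and checked by one scalar inequality. This replaces both the series and the theorem on the decay of matrix powers needed for its convergence. No stability criterion is quoted. Sections 2.2 and 2.4 discuss the aperiodic and robust analysis theorems of [3]. Its stabilization results are not considered.

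The ingredients have classical origins. The change of variables is that of variation of constants, and its constant solutions give the explicit solution used in [4]. The equivalence of the spectral and Lyapunov conditions is Stein's theorem [8], which is reproved here. The matrix products we use are those of Putzer [9], and their weights imitate the usual rescaling of a triangular form [10, Lemma 5.6.10]. The Cayley–Hamilton theorem is also used to relate norms to the spectral radius in [11]. What is offered here is the proof assembled from these ideas.

**Notations:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, ordered by $\prec$ and $\preceq$, and $|\cdot|$ is the Euclidean norm. A matrix is *Schur* if its eigenvalues have modulus less than one. For $P\succ0$, we write $|x|_P=(x^\top Px)^{1/2}$ and denote the induced matrix norm by $\|\cdot\|_P$. We call $P\succ0$ a *Lyapunov matrix* for $M$ if $M^\top PM\prec P$, that is, if $\|M\|_P<1$.

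## 2 Stability analysis of periodic and aperiodic impulsive systems

Consider the system

$$
\dot x(t)=Ax(t),\quad t\ne t_k,\qquad\qquad x(t_k)=Jx^-(t_k),\tag{1}
$$

where $x^-$ is the left limit and $0<t_0<t_1<\cdots$ tends to infinity. The dwell-times are $T_k=t_{k+1}-t_k$. Except in Section 2.4, the matrices $A,J\in\mathbb R^{n\times n}$ are constant, and either may be singular. The solutions satisfy

$$
x^-(t_{k+1})=e^{AT_k}Jx^-(t_k),\qquad x(t_k+\tau)=e^{A\tau}Jx^-(t_k),\quad 0\le\tau<T_k,\tag{2}
$$

and $x^-(t_0)=e^{At_0}x(0)$ can be any vector of $\mathbb R^n$.

### 2.1 Impulsive systems with periodic impulses

**Theorem 2.1 (Periodic impulses; [3, Theorem 2.1]).** *Let $T_k=\bar T>0$ for all $k$, and put $\Psi=e^{A\bar T}J$. The five statements below are equivalent.*

*(a) System (1) is asymptotically stable.*

*(b) $\Psi$ is Schur.*

*(c) Some $P\succ0$ satisfies $\Psi^\top P\Psi-P\prec0$. In other words, $x^\top Px$ is a Lyapunov function for $z_{k+1}=\Psi z_k$.*

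*(d) Some differentiable $R:[0,\bar T]\to\mathbb S^n$ and some $\varepsilon>0$ satisfy, for all $\tau\in[0,\bar T]$,*

$$
R(0)\succ0,\qquad A^\top R(\tau)+R(\tau)A+\dot R(\tau)\preceq0,\qquad J^\top R(0)J-R(\bar T)+\varepsilon I\preceq0.
$$

*(e) Some differentiable $S:[0,\bar T]\to\mathbb S^n$ and some $\varepsilon>0$ satisfy, for all $\tau\in[0,\bar T]$,*

$$
S(\bar T)\succ0,\qquad A^\top S(\tau)+S(\tau)A-\dot S(\tau)\preceq0,\qquad J^\top S(\bar T)J-S(0)+\varepsilon I\preceq0.
$$

*Proof.*

**Proof of (a) ⇒ (b):** By (2), $\Psi^kz\to0$ for every real $z$, hence for every complex $z$. Take $z$ to be an eigenvector.

**Proof of (b) ⇒ (c):** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Psi$, with multiplicity. Put $\rho=\max_j|\lambda_j|$ and $\delta=1-\rho>0$, and define

$$
L_0=I,\qquad L_j=\delta^{-1}L_{j-1}(\Psi-\lambda_jI),\qquad V(x)=\sum_{j=0}^{n-1}|L_jx|^2.\tag{3}
$$

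On $\mathbb R^n$ we have $V(x)=x^\top Px$ with $P=\operatorname{Re}\sum_{j<n}L_j^*L_j\succeq I$. Since $L_{j-1}\Psi=\lambda_jL_{j-1}+\delta L_j$ and $\rho+\delta=1$, convexity of the square gives

$$
|L_{j-1}\Psi x|^2\le\big(\rho|L_{j-1}x|+\delta|L_jx|\big)^2\le\rho|L_{j-1}x|^2+\delta|L_jx|^2.
$$

Sum over $j=1,\dots,n$. As $L_n=0$ by the Cayley–Hamilton theorem,

$$
V(\Psi x)\le\rho V(x)+\delta\big(V(x)-|x|^2\big)=V(x)-\delta|x|^2.
$$

**Proof of (c) ⇒ (a):** We have $q=\|\Psi\|_P<1$. The matrix $e^{A\tau}$ is bounded on bounded intervals, so (2) gives a constant $C$ with $|x(t)|_P\le Cq^k|x(0)|_P$ on $[t_k,t_{k+1})$ and $|x(t)|_P\le C|x(0)|_P$ on $[0,t_0)$.

**Proof of (c) ⇔ (d):** Make the invertible change of unknown

$$
R(\tau)=F(\tau)^\top Q(\tau)F(\tau),\qquad F(\tau)=e^{A(\bar T-\tau)}.\tag{4}
$$

Since $\dot F=-FA$,

$$
A^\top R+RA+\dot R=F^\top\dot QF.\tag{5}
$$

Also $F(0)J=\Psi$ and $F(\bar T)=I$. Statement (d) therefore asks exactly for a differentiable $Q:[0,\bar T]\to\mathbb S^n$ with

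$$
Q(0)\succ0,\qquad \dot Q\preceq0,\qquad \Psi^\top Q(0)\Psi\prec Q(\bar T).\tag{6}
$$

If (c) holds, take $Q\equiv P$. If (6) holds, then $Q(\bar T)\preceq Q(0)$, so take $P=Q(0)$.

**Proof of (d) ⇔ (e):** As in [3], put $S(\tau)=R(\bar T-\tau)$. ♢

The proof gives a closed-form certificate. Whenever the system is stable, (d) holds with

$$
R(\tau)=\operatorname{Re}\sum_{j=0}^{n-1}\big(L_je^{A(\bar T-\tau)}\big)^*\big(L_je^{A(\bar T-\tau)}\big),\qquad \varepsilon=1-\rho.\tag{7}
$$

Repeated, complex and zero eigenvalues need no separate treatment. The inequality $Q(\bar T)\preceq Q(0)$ is the mean value theorem for $x^\top Q(\tau)x$, so no regularity of $R$ beyond differentiability is used.

### 2.2 Aperiodic impulsive systems

The choice $P=Q(0)$, in place of the choice $P=R(\bar T)$ made in [3], also carries a Lyapunov inequality for the flow from one formulation to the other. This gives the next result directly.

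**Theorem 2.2 (Minimum dwell-time; [3, Theorem 2.3]).** *Let $\bar T>0$ and $\Psi=e^{A\bar T}J$. The three statements below are equivalent.*

*(a) Theorem 2.1(c) holds with a $P$ such that $A^\top P+PA\prec0$.*

*(b) Theorem 2.1(d) holds with an $R$ such that $A^\top R(0)+R(0)A\prec0$.*

*(c) Theorem 2.1(e) holds with an $S$ such that $A^\top S(\bar T)+S(\bar T)A\prec0$.*

*Each implies that (1) is asymptotically stable whenever $T_k\ge\bar T$ for all $k$.*

*Proof.* In both directions of the argument following (6), $P=Q(0)$. Since $F(0)$ commutes with $A$,

$$
A^\top R(0)+R(0)A=F(0)^\top(A^\top P+PA)F(0).
$$

Hence (a) ⇔ (b), and time reversal gives (b) ⇔ (c).

Under (a), $|e^{As}x|_P$ is nonincreasing in $s$, so $\|e^{As}\|_P\le1$ for $s\ge0$. Consequently

$$
\|e^{AT_k}J\|_P=\|e^{A(T_k-\bar T)}\Psi\|_P\le\|\Psi\|_P=:q<1.
$$

By (2), $|x(t)|_P\le\|J\|_P\,q^k|x(0)|_P$ on $[t_k,t_{k+1})$, while $|x(t)|_P\le|x(0)|_P$ before $t_0$. ♢

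For a range of dwell-times, the change of variables leads to the products $Je^{A\theta}$, whereas the statement in [3] involves $e^{A\theta}J$. The following lemma exchanges the factors, even when $J$ is singular.

**Lemma 2.3.** *Let $\mathcal E\subset\mathbb R^{n\times n}$ be compact. The family $\{JE:E\in\mathcal E\}$ has a common Lyapunov matrix if and only if $\{EJ:E\in\mathcal E\}$ has one.*

*Proof.* Let $X$ be a Lyapunov matrix for every $JE$, and put $P=J^\top XJ+\eta I$. By compactness, for small $\eta>0$ we have $E^\top PE\prec X$ for all $E\in\mathcal E$. Then

$$
(EJ)^\top P(EJ)\preceq J^\top XJ\prec P.
$$

For the converse, observe that $P$ is a Lyapunov matrix for $M$ exactly when $P^{-1}$ is one for $M^\top$. Indeed, both statements say that $P^{1/2}MP^{-1/2}$ has spectral norm less than one. The property thus passes from $\{EJ\}$ to $\{J^\top E^\top\}$, then to $\{E^\top J^\top\}$ by the first part, and finally to $\{JE\}$. ♢

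**Theorem 2.4 (Ranged dwell-time; [3, Theorem 2.2]).** *Let $\Theta=[T_{\min},T_{\max}]$ with $0<T_{\min}\le T_{\max}<\infty$. The two statements below are equivalent.*

*(a) Some $P\succ0$ satisfies $J^\top e^{A^\top\theta}Pe^{A\theta}J-P\prec0$ for all $\theta\in\Theta$.*

*(b) Some differentiable $R:[0,T_{\max}]\to\mathbb S^n$ and some $\varepsilon>0$ satisfy, for all $\tau\in[0,T_{\max}]$ and $\theta\in\Theta$,*

$$
R(0)\succ0,\qquad A^\top R(\tau)+R(\tau)A+\dot R(\tau)\preceq0,\qquad J^\top R(0)J-R(\theta)+\varepsilon I\preceq0.
$$

*Each implies that (1) is asymptotically stable whenever $T_k\in\Theta$ for all $k$.*

*Proof.* Use (4) with $F(\tau)=e^{-A\tau}$, for which (5) still holds. By compactness of $\Theta$, the existence of $\varepsilon$ amounts to a strict inequality at each $\theta$. After congruence by $e^{A\theta}$, statement (b) reads

$$
Q(0)\succ0,\qquad\dot Q\preceq0,\qquad (Je^{A\theta})^\top Q(0)(Je^{A\theta})\prec Q(\theta)\quad(\theta\in\Theta).
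$$

As with (6), this is feasible exactly when the matrices $Je^{A\theta}$ have a common Lyapunov matrix. Lemma 2.3 turns that condition into (a). Stability follows as in (c) ⇒ (a) of Theorem 2.1, with $q=\max_{\theta\in\Theta}\|e^{A\theta}J\|_P<1$. ♢

### 2.3 Example

**Example 1 (Periodic impulses).** Take

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad J=\tfrac12I,\qquad\bar T=2,\qquad\text{so that}\qquad\Psi=\begin{bmatrix}1/2&1\\0&1/2\end{bmatrix}.
$$

This matrix is not diagonalizable. In (3) we have $\delta=1/2$ and $L_1=2A$, hence $P=\operatorname{diag}(1,5)$. Formula (7) gives

$$
R(\tau)=\begin{bmatrix}1&2-\tau\\2-\tau&5+(2-\tau)^2\end{bmatrix},\qquad
R(2)-J^\top R(0)J=\begin{bmatrix}3/4&-1/2\\-1/2&11/4\end{bmatrix}\succeq\tfrac12I,
$$

and $A^\top R+RA+\dot R=0$.

### 2.4 A limitation under uncertainty

The substitution (4) follows a single flow. Suppose instead that $A(t)$ varies measurably in the convex hull of several matrices $A_i$. Theorem 2.4 of [3] asserts that the two conditions below are equivalent:

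(i) the matrices $\Phi J$, where $\Phi$ ranges over all transition matrices of the flow on $[0,\bar T]$, have a common Lyapunov matrix;

(ii) Theorem 2.1(d) holds for all the $A_i$ with one function $R$.

The implication (i) ⇒ (ii) is false. The obstruction is the familiar one that a stable linear differential inclusion need not have a quadratic Lyapunov function [12].

**Proposition 2.5.** *Condition (i) holds and condition (ii) fails for*

$$
A_1=\begin{bmatrix}-1&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\-1&-1\end{bmatrix},\qquad J=\tfrac12I,\qquad\bar T=4.
$$

*Proof.* Every absolute row sum of $A(t)+I$ equals one. Gronwall's inequality, applied to $e^tx(t)$, gives $\|\Phi\|_\infty\le1$. Thus $\|\Phi J\|_2\le\sqrt2/2$, and (i) holds with $P=I$.

Suppose that $R$ satisfies (ii), and put $r=\operatorname{tr}R$. The vectors $v=(1,2)^\top$ and $w=(-2,1)^\top$ satisfy

$$
A_1v=(1,0)^\top,\qquad A_2w=(0,1)^\top,\qquad vv^\top+ww^\top=5I.
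$$

Evaluate the differential inequality for $A_1$ at $v$, evaluate the one for $A_2$ at $w$, and add. The off-diagonal terms cancel, leaving $2r+5\dot r\le0$. Since $r(0)>0$, it follows that $r(4)\le e^{-8/5}r(0)<r(0)/4$. But the trace of the jump inequality gives $r(4)>r(0)/4$, a contradiction. ♢
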